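# The Price of Incentivized Exploration from Long-Term Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized exploration, a principal pays self-interested agents to try the arms of a multi-armed bandit (MAB). The worst-case tradeoff between payments and rewards was determined by Frazier et al. (2014), but only for myopic agents. We determine it for long-term agents who respond optimally to the mechanism. Suppose that $M$ agents with discount factor $\beta$ play a Bayesian bandit with independent arms, and that the principal has discount factor $\gamma\ge\beta$. She wants a fraction $a$ of the optimal reward on every instance, while paying at most a fraction $b$ of it. The boundary of what she can achieve is

$$\sqrt b+\sqrt{1-a}=\sqrt{(\gamma-\beta)/(1-\beta)}.$$

No mechanism passes this curve, for any $M$. The curve is reached exactly for $M=1$, and up to a factor $1-o(1)$ whenever $(1-\beta)\ln M\to0$. In the latter regime, agents as patient as the principal deliver almost the optimal reward, on every prior, with no payments. We also show that the condition on $M$ has the right order, and that the power to ban agents from the data is needed. The proofs rest on (1) a bonus that shares the value of new information, (2) a parallel Gittins policy that is nearly optimal for the worst-off agent of each round, and (3) a lower bound covering all mechanisms.

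## 1 Introduction

A platform that wants to learn which of its products is best usually cannot try them itself. Its users do the trying, and they choose for their own benefit. Incentivized exploration asks how the platform (the principal) can steer these users (the agents), and at what cost.

For myopic agents the cost is known exactly. Frazier et al. (2014) proved that the achievable pairs of reward fraction $a$ and payment fraction $b$ are bounded by the curve $\sqrt b+\sqrt{1-a}=\sqrt\gamma$. Shi et al. (2021) pointed out that real users stay and learn, so that they explore to some extent without being paid. They introduced a "Take-or-Ban" protocol to discipline such users, and argued that exploration can become almost free.

Two questions remain. First, the cost bounds of Shi et al. assume that unpaid agents run a given learning algorithm. A fully strategic agent may instead wait to be paid, or wait for others to explore. Second, those bounds concern a fixed instance with a sufficiently long horizon, and they have no matching lower bound. It has therefore been unknown how much the foresight of agents is worth to the principal.

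We answer these questions in the Bayesian framework of Frazier et al. The answer depends on one number, the ratio

$$h=\frac{1-\gamma}{1-\beta}$$

of the agents' horizon to the principal's. In the worst case, *a fraction $h$ of the optimal reward is free, and obtaining all of it costs a fraction $1-h$*. This is exact for one agent, and it holds up to a vanishing error for every population that is subexponential in the agents' horizon. We also find the fraction that is free when the principal's goal is to identify the best arm, as in Shi et al. It equals $h/(1+h)$.

Three components drive the analysis.

- First, paying an agent a fixed share of the value of the information being generated makes him act as if he were more patient. A single identity then gives both his incentives and the principal's payoff.
- Second, a plan that is judged in each round by its worst-off agent is self-enforcing. We prove that this criterion loses almost nothing, for every number of arms and every independent prior.
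- Third, a weighted sum of the agents' participation constraints bounds the cost of every mechanism, including those that ban agents, defer payments or hide data.

## 2 Related Works

**Incentivized exploration.** Frazier et al. (2014) solved the case $M=1$, $\beta=0$ of our problem, and Han et al. (2015) extended their solution to myopic agents with different values for money. We take from Frazier et al. the worst-case formulation, the Lagrangian approach, an inequality between discount factors, and the "diamonds in the rough" instances. Their mechanism mixes paid and myopic steps at random, whereas ours is stationary. Wang and Huang (2018) study compensation without priors. Kremer et al. (2014) and Mansour et al. (2015) use information in place of money. In all of these works each agent acts once.

**Long-term strategic agents.** Free-riding among long-lived experimenters is the subject of Bolton and Harris (1999), Keller et al. (2005) and Heidhues et al. (2015). Theorem 3(a) uses an unraveling argument familiar from that literature. The ban comes from Shi et al. (2021), where it cuts off bonuses.

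The closest recent work is Barnea et al. (2026). They sustain cooperation without money by cutting off data, and show that each agent then does at least as well as the worst-off agent of each round under a base algorithm. The payment-free case of Lemma 1 is a discounted form of that idea. Their resulting regret bounds, such as $O(\sqrt{KT/M})$, grow with the number $K$ of arms. Our guarantee is a $1-o(1)$ fraction of the Bayes optimum, uniformly in $K$ and the prior. We also treat unequal patience and payments, with matching lower bounds.

**Index policies.** We use the prevailing charges of Weber (1992) for the index of Gittins (1979). Our bonus is related to potential-based reward shaping (Ng et al., 1999). Our parallel policy combines geometrically growing batches (e.g., Karbasi et al., 2021) with a list-scheduling argument in the style of Graham (1966). Goel et al. (2009) showed that Gittins indices give a constant-factor approximation to budgeted learning, and Lemma 4 is a sharp inequality of that kind.

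## 3 Incentivized Exploration from Long-Term Strategic Agents

### 3.1 Motivation

Consider a service whose users stay for a year on average, while the operator plans ten years ahead. A user will try a new feature if that pays off within his own stay. He ignores the later years, and he ignores what other users would learn from his trial. The operator can offer discounts, and she can offer access to the pooled feedback. We ask how far these two tools can take her.

### 3.2 Agents and the Principal

There are $M$ agents and $K$ arms. The reward distribution of arm $k$ is drawn from a known prior, independently across arms, and has mean $\mu_k$. Given these distributions, all pulls yield independent rewards. Rewards lie in a bounded countable subset of $[0,\infty)$ and are not all zero. An *instance* consists of $K$ and the priors. Our results are scale-free, so any instance can be rescaled to $[0,1]$.

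Agents discount by $\beta$ and the principal by $\gamma$, where $0\le\beta\le\gamma<1$ and $\gamma>0$. We write

$$H=\frac1{1-\beta},\qquad h=\frac{1-\gamma}{1-\beta},\qquad \rho=1-h=\frac{\gamma-\beta}{1-\beta}.$$

A *state* $s$ is a finite history of pulls and rewards, and $\mu_k(s)=\mathbb E[\mu_k\mid s]$. For $z\in[0,1)$, let $v_z(s)$ be the largest value of $(1-z)\,\mathbb E\sum_t z^tX(t)$ for a single learner who starts from $s$, pulls one arm per step and receives rewards $X(t)$. We omit $s$ when it is the empty history.

### 3.3 Interaction and Observation Model

In each round $t=0,1,\dots$, every agent $m$ pulls an arm $\pi_m(t)$ and receives a reward $X_m(t)$. The principal sees all pulls and rewards. An agent sees only his own, together with whatever the principal tells or pays him.

### 3.4 Incentivized Exploration

The principal commits to a rule for sending private messages and paying bonuses $I_m(t)\ge0$. The rule may be randomized and may depend on the entire history. A *mechanism* is such a rule together with a strategy for each agent.

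**Agents' Objectives.** A mechanism is *incentive compatible* (IC) if, for every $m$ and $t$, agent $m$ cannot increase

$$\mathbb E\sum_{u\ge t}\beta^{u-t}\big(X_m(u)+I_m(u)\big)$$

by changing his behavior from round $t$ on. For $\beta>0$ this is Bayes–Nash equilibrium. For $\beta=0$ it is myopic behavior.

**Principal's Objectives.** The normalized reward and cost are

$$R=\frac{1-\gamma}{M}\,\mathbb E\sum_{t,m}\gamma^tX_m(t),\qquad C=\frac{1-\gamma}{M}\,\mathbb E\sum_{t,m}\gamma^tI_m(t).$$

Let $\mathrm{OPT}$ be the supremum of $R$ when the principal dictates all pulls. Our object of study is

$$A_M(b)=\inf_{\text{instances}}\ \sup\left\{\frac{R}{\mathrm{OPT}}:\ \text{IC mechanisms with } C\le b\cdot\mathrm{OPT}\right\}.$$

We also consider a principal who only wants to identify a good arm. She names an arm $\hat k$ after $T$ rounds, where $\mathbb P[T>t]=\gamma^t$. The time $T$ is independent of the game and does not affect it. Her value is $S=\mathbb E[\mu_{\hat k}]$, and $S^*$ is the supremum of $S$ when she dictates all pulls. Define

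$$A_M^{\mathrm{id}}=\inf_{\text{instances}}\ \sup\{S/S^*:\ \text{IC mechanisms with } C=0\}.$$

**Remark.** The observation structure is that of Shi et al. (2021), with two changes to the model. We use a prior, which makes an optimal response well defined. The agents also share the same arms, which lets them free-ride. Since the infimum covers all $K$ and all priors, the problem stays hard however long the horizons are.

## 4 A Mechanism for Incentivizing Exploration

Our mechanism, "Plan-then-Share" (PTS), has one parameter $\eta\in[\beta,\gamma]$. It is the level of patience that the principal chooses to buy.

### 4.1 The "Take-or-Ban" Protocol with Data

Before each round, every agent in good standing receives the pooled history, a recommended arm and a bonus offer. If he pulls another arm, he is banned at once. He loses that bonus and all later ones, and he receives no more data, including the data of the current round. The principal then continues with PTS for the remaining agents.

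### 4.2 The Planning Step

An assignment $\mathbf k\in[K]^M$ of arms to agents is scored by its worst entry,

$$\ell(s,\mathbf k)=\min_m\mu_{k_m}(s).$$

Let $f_\eta(s)$ be the supremum of $(1-\eta)\,\mathbb E\sum_t\eta^t\ell(s_t,\mathbf k_t)$ over all randomized policies started at $s$. With $s'$ denoting the next state, define the *information gain*

$$g(s,\mathbf k)=\frac{\mathbb E[f_\eta(s')\mid s,\mathbf k]-f_\eta(s)}{1-\eta}.$$

The Bellman equation for $f_\eta$ can then be written as

$$f_\eta(s)=\max_{\mathbf k}\{\ell(s,\mathbf k)+\eta\, g(s,\mathbf k)\}.\tag{1}$$

PTS recommends a maximizer of (1). For $M=1$ we have $f_\eta=v_\eta$, and the Gittins policy with discount factor $\eta$ gives the recommendation.

### 4.3 The Sharing Step

Each agent who follows the recommendation is paid the share $\kappa=(\eta-\beta)/(1-\beta)$ of the information gain. When $\eta=\beta$, nothing is paid.

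> **Algorithm 1: PTS($\eta$).** In each round $t$:
> 1. Send the pooled history $s_t$ to the agents in good standing.
> 2. Recommend a maximizer $\mathbf k_t$ of (1).
> 3. Pay $\kappa\, g(s_t,\mathbf k_t)$ to each agent who complies, and ban the others.
> 4. Add the observations of the complying agents to the pooled history.

## 5 Theoretical Analysis

### 5.1 Main Results

With $x^+=\max\{x,0\}$, let

$$\Phi(b)=1-\Big[\big(\sqrt\rho-\sqrt b\big)^+\Big]^2,\qquad \varepsilon_1=0,\qquad \varepsilon_M=10\left(\frac{\ln(MH)}{H}\right)^{1/3}\quad(M\ge2).$$

**Theorem 1.** *For all $M\ge1$ and $b\ge0$,*

$$(1-\varepsilon_M)\,\Phi(b)\ \le\ A_M(b)\ \le\ \Phi(b).$$

For one agent, $A_1=\Phi$ at every pair of discount factors. Setting $\beta=0$ recovers the curve of Frazier et al. For many agents the curve is the same up to $\varepsilon_M$, which vanishes when $\ln M=o(H)$. Free-riding therefore costs almost nothing, and only the gap in patience must be paid for. When $\beta=\gamma$, the principal obtains $(1-\varepsilon_M)\mathrm{OPT}$ on every instance without any payment.

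The next result values the unpaid pulls for best arm identification.

**Theorem 2.** *For all $M\ge1$,*

$$(1-\varepsilon_M)\frac{h}{1+h}\ \le\ A_M^{\mathrm{id}}\ \le\ \frac{h}{1+h}.$$

With equal patience the free fraction is one half. The other half is lost because the agents care about the rewards earned while exploring and this principal does not.

Finally, neither the ban nor the bound on the population can be removed.

**Theorem 3.**

*(a) If all pulls and rewards are visible to all agents, so that nobody can be banned from the data, then the fraction of $\mathrm{OPT}$ that can be guaranteed without payments is at most $h/(\gamma M)$.*

*(b) In the model of Section 3, if $\beta\ge1/2$ and $h\le1/4$, then*

$$A_M(0)\le 16000\,\exp\Big(-0.4\sqrt{(\ln M)/H}\Big).$$

Thus, for fixed $h\le1/4$ and $\beta\ge1/2$, the free fraction tends to $h$ when $(\ln M)/H\to0$ and to zero when $(\ln M)/H\to\infty$.

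The main steps are described next. Complete proofs are in the appendices.

### 5.2 Proof Step 1: Effectiveness of the Sharing Rule

Write $\ell_t=\ell(s_t,\mathbf k_t)$ and $g_t=g(s_t,\mathbf k_t)$ along the recommended path from a state $s$. The key identity is that, for *every* $z\in[0,1)$,

$$(1-z)\,\mathbb E\sum_{t\ge0}z^t\left(\ell_t+\frac{\eta-z}{1-z}\,g_t\right)=f_\eta(s).\tag{2}$$

At $z=\beta$ it bounds the agents' payoffs, and at $z=\gamma$ it bounds the principal's.

**Lemma 1.** *The bonuses of PTS($\eta$) are nonnegative, and PTS($\eta$) is IC. For $M=1$ this remains true if the ban is removed.*

**Lemma 2.** *PTS($\beta$) has $C=0$ and $R\ge f_\beta$. For $\lambda\ge0$, define $\eta\in[\beta,\gamma]$ by*

$$\frac{1-\gamma}{1-\eta}=1-\frac{\lambda\rho}{1+\lambda}.$$

*Then PTS($\eta$) satisfies $R-\lambda C\ge f_\eta$.*

### 5.3 Proof Step 2: Near-Optimality of Planning for the Worst-Off Agent

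One agent pulling a poor arm ruins the score $\ell$ of a whole round, so $f_\eta$ could conceivably be far below the optimum. We show that it nearly matches a single learner who is $M$ times as patient and adapts after every pull.

**Lemma 3.** *For every instance and every $\eta\in[\beta,\gamma]$,*

$$f_\eta\ge(1-\varepsilon_M)\,v_{1-(1-\eta)/M}\qquad\text{and}\qquad f_\eta\ge(1-\varepsilon_M)\,\frac{1-\gamma}{1-\eta}\,\mathrm{OPT}.$$

The proof collects the pulls that the Gittins policy would want soon, sorts them by posterior mean, and performs a random block of $M$ consecutive ones. The worst pull of each block is at least as good as the average pull of the next.

For identification we also need a limit on how fast any policy can learn.

**Lemma 4.** *If a policy makes $n$ pulls and then names an arm $\hat k$, then $\mathbb E[\mu_{\hat k}]\le(1+(1-z)n)\,v_z$ for every $z\in[0,1)$.*

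### 5.4 Proof Step 3: A Lower Bound for All Mechanisms

For $w\in(0,1]$, the instance $\mathcal D_n(w)$ has a safe arm that always pays $1$, and $n$ risky arms. Each risky arm is a *diamond* with probability $p=n^{-2}$. A diamond always pays $w/p$, and any other risky arm always pays $0$. Put

$$V=w\Big(1+\frac{M\gamma}{1-\gamma}\Big),\qquad \bar e=\frac{1-\gamma}{M}\sum_{t,m}\gamma^t\,\mathbb P[\pi_m(t)\text{ is risky}].$$

**Lemma 5.** *On $\mathcal D_n(w)$, every policy has $R\le1+(V-1)\bar e$, and $\liminf_{n\to\infty}\mathrm{OPT}\ge V$. Every IC mechanism satisfies*

$$(1-hV)\,\bar e\le C+1/n.$$

## 6 Numerical Illustration

The table evaluates $A_1(b)=\Phi(b)$ for $\gamma=0.99$. The entries come from the formula, not from simulation.

| Agent's horizon $H$ | $b=0$ | $b=0.01$ | $b=0.1$ | Budget $\rho$ for full reward |
|---|---|---|---|---|
| 1 (myopic) | 0.010 | 0.199 | 0.539 | 0.99 |
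| 50 | 0.500 | 0.631 | 0.847 | 0.50 |
| 90 | 0.900 | 0.953 | 1.000 | 0.10 |

An unpaid agent with half the principal's horizon gives nearly the same guarantee as a myopic agent with a budget of a tenth of the optimum.

## 7 Discussions and Future Works

**Patience and Population.** Shi et al. (2021) found that more agents reduce the cost of a fixed identification task. Here the benchmark improves with $M$, and so does the difficulty of the worst instance. Against this benchmark, additional agents cannot raise the curve, whereas additional patience does.

**The Error Term.** For $M\ge2$, Theorem 1 is informative only when $H$ is large. We do not know whether the exponent $1/3$ is optimal, or what the curve is when $\ln M$ is comparable to $H$.

**Heterogeneous Preferences.** Agents with independent local games can be treated one at a time, using the case $M=1$. We have not treated local games that are different but correlated.

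**Other Extensions.** PTS needs the prior and $\beta$, and assumes that agents do not pass data to banned agents. For $M\ge2$ we make no claim that (1) can be solved efficiently.

## 8 Conclusions

We determined the worst-case price of exploration from long-term strategic agents, exactly for one agent and asymptotically for subexponential populations. The price is set by the ratio of the agents' horizon to the principal's. Control of the data removes free-riding, and a share of the information gain buys the missing patience. When no patience is missing, nearly optimal exploration needs no payments.

## References

- I. Barnea, O. Schlisselberg and Y. Mansour (2026). Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.
- P. Bolton and C. Harris (1999). Strategic experimentation. *Econometrica* 67.
- P. Frazier, D. Kempe, J. Kleinberg and R. Kleinberg (2014). Incentivizing exploration. *ACM EC*.
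- J. Gittins (1979). Bandit processes and dynamic allocation indices. *J. Royal Statistical Society B* 41.
- A. Goel, S. Khanna and B. Null (2009). The ratio index for budgeted learning, with applications. *SODA*.
- R. Graham (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45.
- L. Han, D. Kempe and R. Qiang (2015). Incentivizing exploration with heterogeneous value of money. arXiv:1512.08427.
- P. Heidhues, S. Rady and P. Strack (2015). Strategic experimentation with private payoffs. *J. Economic Theory* 159.
- A. Karbasi, V. Mirrokni and M. Shadravan (2021). Parallelizing Thompson sampling. arXiv:2106.01420.
- G. Keller, S. Rady and M. Cripps (2005). Strategic experimentation with exponential bandits. *Econometrica* 73.
- I. Kremer, Y. Mansour and M. Perry (2014). Implementing the "wisdom of the crowd". *J. Political Economy* 122.
- Y. Mansour, A. Slivkins and V. Syrgkanis (2015). Bayesian incentive-compatible bandit exploration. *ACM EC*.
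- A. Ng, D. Harada and S. Russell (1999). Policy invariance under reward transformations. *ICML*.
- C. Shi, H. Xu, W. Xiong and C. Shen (2021). (Almost) free incentivized exploration from decentralized learning agents. *NeurIPS*.
- S. Wang and L. Huang (2018). Multi-armed bandits with compensation. *NeurIPS*.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2.

## A Facts about Gittins Indices

Fix $z\in[0,1)$, with the convention $0^0=1$. Let $Y_{k,0},Y_{k,1},\dots$ be the successive rewards of arm $k$. Its Gittins index after $i$ pulls is

$$G^z_{k,i}=\sup_\tau\frac{\mathbb E[\mu_k(1-z^\tau)\mid Y_{k,0},\dots,Y_{k,i-1}]}{(1-z)\,\mathbb E[\sum_{u<\tau}z^u\mid Y_{k,0},\dots,Y_{k,i-1}]},$$

where the stopping time $\tau\in\{1,2,\dots,\infty\}$ counts further pulls. The *charge* of the pair $(k,i)$ is $q_{k,i}=\min_{i'\le i}G^z_{k,i'}$. Order all pairs by decreasing charge, breaking ties by smaller $k$ and then by smaller $i$. Call this the *priority order*.

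The *index policy* performs at each step the first unperformed pair in this order. It leaves an arm only when that arm's index equals its charge, so it always pulls an arm of largest index. Let its $j$th pull, for $j\ge0$, be on arm $k_j$ and have charge $q_{(j)}$. Then $q_{(j)}$ is the $(j+1)$st largest charge. We use two classical facts (Gittins, 1979; Weber, 1992).

**(G1)** The index policy is optimal, and

$$v_z=(1-z)\,\mathbb E\sum_jz^j\mu_{k_j}=(1-z)\,\mathbb E\sum_jz^jq_{(j)}.$$

**(G2)** For every stopping time $N\in\{0,1,\dots,\infty\}$ of the rewards of arm $k$,

$$\mathbb E[\mu_k(1-z^N)]\le(1-z)\,\mathbb E\sum_{i<N}z^iq_{k,i}.$$

The third fact is Theorem 1.2 of Frazier et al. (2014), in normalized form.

**(G3)** If $z\le z'$, then $v_z\ge\frac{1-z'}{1-z}\,v_{z'}$.

Here is a short proof. The formula for the index gives $G^{z'}_{k,i}\le\frac{1-z}{1-z'}G^z_{k,i}$, so the same inequality holds for the sorted charges. The geometrically weighted average of a nonincreasing sequence does not increase when $z$ is replaced by $z'$. Now apply (G1).

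## B Proofs of Lemmas 1 and 2

**The identity.** Under any policy started at $s$, the definition of $g$ gives $\mathbb Ef_\eta(s_t)=f_\eta(s)+(1-\eta)\sum_{u<t}\mathbb Eg_u$. All terms are bounded, so summing against $z^t$ yields

$$(1-z)\,\mathbb E\sum_tz^t\left(f_\eta(s_t)-\frac{z(1-\eta)}{1-z}\,g_t\right)=f_\eta(s).\tag{3}$$

On the recommended path, $f_\eta(s_t)=\ell_t+\eta g_t$ by (1). Since $\eta-\frac{z(1-\eta)}{1-z}=\frac{\eta-z}{1-z}$, this proves (2).

**Proof of Lemma 1.** Assigning one arm to all agents forever shows that $f_\eta(s)\ge\max_k\mu_k(s)\ge\ell(s,\mathbf k)$. For $\eta>0$, (1) therefore gives $g_t\ge0$ on the recommended path. For $\eta=0$, we have $f_0(s)=\max_k\mu_k(s)$, and $g_t\ge0$ by Jensen's inequality. So bonuses are nonnegative.

Next we claim that, at every state,

$$f_\eta(s)\ge f_\beta(s)\ge v_\beta(s).\tag{4}$$

For the first inequality, apply (2) to the plan of PTS($\beta$) with $z=\eta$. The coefficient of $g_t$ is nonpositive, so this plan has $(1-\eta)\mathbb E\sum_t\eta^t\ell_t\ge f_\beta(s)$. For the second, let agent 1 run an optimal single-learner policy on his own rewards, and assign his arm to everybody.

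Suppose that all agents have complied so far and that the state is $s$. An agent who keeps complying has conditional expected reward at least $\ell_t$ in each round, and is paid $\kappa g_t$. By (2) with $z=\beta$, his continuation payoff, multiplied by $1-\beta$, is at least $f_\eta(s)$. If he deviates now, he is an unpaid single learner who knows only $s$, and the same quantity is at most $v_\beta(s)$. By (4) he does not gain. Conditioning on the round and state of the first deviation extends this comparison to any strategy.

Now let $M=1$ and remove the ban, so that the same offer is made at every state, whatever the agent did before. A learner may ignore a sample, so $g(s,k)\ge0$ for every arm $k$. Under any strategy, the bonus in round $t$ is thus at most $\kappa g_t$, where $g_t$ refers to the arm actually pulled. Also $\ell_t+\eta g_t\le f_\eta(s_t)$ by (1). By (3) with $z=\beta$, the normalized payoff is at most $f_\eta(s)$, which compliance attains. ∎

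**Proof of Lemma 2.** Let $\bar g=(1-\gamma)\mathbb E\sum_t\gamma^tg_t\ge0$, so that $C=\kappa\bar g$. By (2) with $z=\gamma$,

$$R\ge f_\eta+\frac{\gamma-\eta}{1-\gamma}\,\bar g.$$

For $\eta=\beta$ this proves the first claim. For the second, the choice of $\eta$ means that $\frac{1-\eta}{1-\gamma}=\frac{1+\lambda}{1+\lambda h}\in[1,1/h]$. Hence $\kappa=\frac{\rho}{1+\lambda h}$ and $\frac{\gamma-\eta}{1-\gamma}=\lambda\kappa$, which gives $R\ge f_\eta+\lambda C$. ∎

## C Proof of Lemma 3

For $M=1$ we have $f_\eta=v_\eta$ and $\mathrm{OPT}=v_\gamma$, so (G3) suffices. Let $M\ge2$ and $x=(\ln(MH)/H)^{1/3}$. We may assume $x<1/10$, since otherwise there is nothing to prove. Set

$$B=\lfloor1/x\rfloor\ge10,\qquad r=(1+1/B)^2,\qquad d=4B(B+1)\ln(2BM),\qquad z=\eta^{r/M}.$$

We use the priority order for this $z$.

**Step 1: the policy.** Pulls are *real* or *dummy*. Real pulls of arm $k$ read $Y_{k,0},Y_{k,1},\dots$ in turn, and $N_k$ counts them. Dummy pulls read a separate sequence of rewards from the same arm. Each round proceeds as follows.

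1. Arm $k$ requests $c(N_k)$ real tickets, where $c(n)=1+\lfloor n/B\rfloor$.
2. Requests are served in the priority order of the pairs $(k,N_k)$ until $BM$ tickets have been issued. The last request served may be met only in part. If the requests run out first, dummy tickets for arm 1 make up the difference.
3. The tickets are sorted by decreasing posterior mean, given all observations, and are cut into blocks $1,\dots,B$ of size $M$. Block $0$ consists of $M$ dummy tickets for an arm of largest posterior mean.
4. One of the $B+1$ blocks is drawn uniformly and performed. All other tickets are discarded.

The charge of $(k,N_k)$ depends only on rewards already seen, so this is a valid policy.

**Step 2: the score.** For $1\le i\le B$, the smallest posterior mean in block $i-1$ is at least the average in block $i$. Also, the smallest mean in block $B$ is nonnegative. Averaging over the random block gives

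$$\mathbb E\,\ell_t\ge\frac1M\,\mathbb E\sum_{\text{real pulls in round }t}\mu_{\text{arm pulled}}.$$

Let $\sigma_j$ be the round in which our policy performs the pair that is the $j$th pull of the index policy. Means are nonnegative, so we may drop all other real pulls and obtain

$$f_\eta\ge\frac{1-\eta}{M}\,\mathbb E\sum_{j\ge0}\mu_{k_j}\eta^{\sigma_j}.\tag{5}$$

**Step 3: the delay.** Let $\mathcal G$ be generated by the arm distributions and all the reward sequences. Given $\mathcal G$, the index policy is deterministic, while the blocks are still drawn independently and uniformly. We claim that

$$\mathbb E[\sigma_j+1\mid\mathcal G]\le\frac{r(j+1)}M+d.\tag{6}$$

All expectations in this step are conditional on $\mathcal G$. Let $n_k^*$ be the number of pulls of arm $k$ among the first $j+1$ pulls of the index policy. Call arm $k$ *pending* in a round if $N_k<n_k^*$ at its start. Pending arms are served before all others, and arm $k_j$ is pending in rounds $0,\dots,\sigma_j$. Call one of these rounds *full* if all $BM$ tickets are real tickets of pending arms.

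In a full round, pending arms receive $BM/(B+1)$ real pulls in expectation. Over all rounds in which it is pending, arm $k$ receives at most

$$n_k^*-1+c(n_k^*-1)\le(1+1/B)\,n_k^*$$

real pulls. As $\sum_kn_k^*=j+1$, the expected number of full rounds is at most $r(j+1)/M$.

In a round that is not full, arm $k_j$ receives its whole request $c(n)$, where $n=N_{k_j}$, and $c(n)<BM$. Note that

$$\frac{n+B}{2B}\le c(n)\le\frac{n+B}B.$$

The number $D$ of its real pulls in this round has mean $c(n)/(B+1)$ and is at most $n+B$. So $\ln(N_{k_j}+B)$ increases in expectation by at least

$$\mathbb E\,\frac{D}{2(n+B)}\ge\frac1{4B(B+1)}.$$

On the other hand, $c(n)<BM$ implies $n+B<B^2M$, so $N_{k_j}+B<2B^2M$ after the round. The quantity $\ln(N_{k_j}+B)$ starts at $\ln B$ and never decreases. Its total increase over rounds that are not full is therefore at most $\ln(2BM)$. The expected number of such rounds is at most $d$, which proves (6).

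**Step 4: conclusion.** As $r/M\le1$, Jensen's inequality and (6) give $\mathbb E[\eta^{\sigma_j}\mid\mathcal G]\ge\eta^dz^j$. Put $z'=1-(1-\eta)/M$. Bernoulli's inequality gives $z\le\eta^{1/M}\le z'$, and

$$1-z\le\frac rM\ln\frac1\eta\le\frac r\eta\,(1-z').$$

By (5), (G1) and (G3),

$$f_\eta\ge\eta^d\,\frac{1-z'}{1-z}\,v_z\ge\eta^d\Big(\frac{1-z'}{1-z}\Big)^2v_{z'}\ge\beta^{d+2}r^{-2}\,v_{z'}.\tag{7}$$

Next put $z''=1-(1-\gamma)/M$. A single learner can perform the pulls of any $M$-agent policy one after another. Since $(z'')^M\ge\gamma$, each pull of round $t$ then has normalized weight at least $\frac{1-\gamma}M\gamma^{t+1}$. Hence $v_{z''}\ge\gamma\,\mathrm{OPT}$, and (G3) gives

$$v_{z'}\ge\beta\,\frac{1-\gamma}{1-\eta}\,\mathrm{OPT}.$$

Together with (7), both claims follow once $\beta^{d+3}r^{-2}\ge1-10x$. We have $H\ge(\ln2)/x^3\ge2B$, so $d/H\le4.4B^2x^3\le4.4x$. Also $3/H\le0.1x$ and $4/B\le4x/(1-x)\le4.5x$. Therefore

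$$\beta^{d+3}r^{-2}\ge1-\frac{d+3}H-\frac4B\ge1-10x.\qquad∎$$

## D Proof of Lemma 4

Extend the policy by pulling $\hat k$ forever, and let $N_k$ be the total number of pulls of arm $k$. Given the other arms' reward sequences and the policy's randomness, $N_k$ is a stopping time for arm $k$. Since $N_{\hat k}=\infty$, (G2) gives

$$\mathbb E\mu_{\hat k}\le\sum_k\mathbb E[\mu_k(1-z^{N_k})]\le(1-z)\,\mathbb E\sum_k\sum_{i<N_k}z^iq_{k,i}.$$

In the double sum, the pairs of arm $\hat k$ carry the weights $1,z,z^2,\dots$. At most $n$ other pairs appear, each with weight at most $1$. So any $J\le\infty$ pairs carry total weight at most $\sum_{j<J}\omega_j$, where $\omega_j=z^{(j-n)^+}$. Because $\omega_{j+J}\ge z^J\omega_j$,

$$\sum_{j<J}\omega_j\le(1-z^J)\sum_{j\ge0}\omega_j=(1+(1-z)n)\sum_{j<J}z^j.$$

Apply this to the set of pairs with charge greater than $x$, and integrate over $x\ge0$. The double sum is at most $(1+(1-z)n)\sum_jz^jq_{(j)}$, and (G1) finishes the proof. ∎

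## E Proof of Lemma 5

Let $e_{m,t}=\mathbb P[\pi_m(t)\text{ is risky}]$ and

$$y_{m,t}=\frac wp\,\mathbb P[\text{agent }m\text{ pulls a diamond in some round}\le t],\qquad y_{m,-1}=0.$$

Define $\bar y$ from $y$ as $\bar e$ is defined from $e$. Since $\mathbb EX_m(t)\le1-e_{m,t}+y_{m,t}$, we have $R\le1-\bar e+\bar y$.

**Feasibility.** Call a risky arm *fresh* if it was not pulled in an earlier round. Given the past, a fresh arm is a diamond with probability $p$. If agent $m$ has pulled a diamond by round $t$, then either somebody pulled a fresh diamond before round $t$, or he pulls one in round $t$. Hence

$$y_{m,t}\le w\Big(e_{m,t}+\sum_{u<t}\sum_{m'}e_{m',u}\Big).$$

Averaging gives $\bar y\le V\bar e$, and so $R\le1+(V-1)\bar e$.

For the bound on $\mathrm{OPT}$, pull $M$ distinct fresh arms per round until a diamond appears or the arms run out. Once a diamond appears, assign it to everybody. For fixed $t$, the expected reward per agent in round $t$ tends to $w(1+Mt)$ as $n\to\infty$. Fatou's lemma gives $\liminf\mathrm{OPT}\ge V$.

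**Incentives.** Assume $C<\infty$, and fix $m$ and $t$. From round $t$ on, the agent could pull a diamond that he has already met, if there is one, and the safe arm otherwise. With probability at least $1-1/n$ there is no diamond at all. So this deviation earns at least $y_{m,t-1}+1-1/n$ per round in expectation, and IC implies

$$\sum_{u\ge t}\beta^{u-t}\Big(\mathbb EI_m(u)-e_{m,u}+y_{m,u}-y_{m,t-1}+\frac1n\Big)\ge0.$$

The left side equals $\Sigma_t=\sum_{u\ge t}\beta^{u-t}a_u$, where

$$a_u=\mathbb EI_m(u)-e_{m,u}+\frac{y_{m,u}-y_{m,u-1}}{1-\beta}+\frac1n.$$

Now $\gamma^u=\beta^u+(\gamma-\beta)\sum_{t=1}^u\gamma^{t-1}\beta^{u-t}$ and $\sum_u\gamma^u|a_u|<\infty$. Therefore

$$\sum_u\gamma^ua_u=\Sigma_0+(\gamma-\beta)\sum_{t\ge1}\gamma^{t-1}\Sigma_t\ge0.$$

Multiplying by $1-\gamma$ and averaging over $m$ gives $C-\bar e+h\bar y+1/n\ge0$. The claim follows from $\bar y\le V\bar e$. ∎

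## F Proof of Theorem 1

**Lower bound.** Assume $\varepsilon_M<1$ and fix an instance. For $b=0$, Lemmas 1–3 show that PTS($\beta$) has $R\ge(1-\varepsilon_M)h\,\mathrm{OPT}$, and $h=\Phi(0)$.

For general $b$, let $\psi(b)$ be the supremum of $R/\mathrm{OPT}$ over IC mechanisms with $C\le b\,\mathrm{OPT}$. The principal can choose a mechanism by a public lottery, so $\psi$ is concave and nondecreasing. At any $b>0$ it has a supergradient $\lambda\ge0$. Every IC mechanism of finite cost then satisfies $\psi(b)\ge\lambda b+(R-\lambda C)/\mathrm{OPT}$. Applying this to the mechanism of Lemma 2, and using Lemma 3,

$$\psi(b)\ge(1-\varepsilon_M)\Big(\lambda b+1-\frac{\lambda\rho}{1+\lambda}\Big).$$

If $b\ge\rho$, the last bracket is at least $1$. Otherwise, it equals

$$1-\rho-b+(1+\lambda)b+\frac\rho{1+\lambda}\ \ge\ 1-\rho-b+2\sqrt{\rho b}=\Phi(b).$$

**Upper bound.** The case $b\ge\rho$ is trivial. For $0<b<\rho$, choose $w$ so that $1/V=h+\sqrt{\rho b}$. Then $1<V<1/h$, and $w\le(1-\gamma)V<1$. By Lemma 5, $\mathrm{OPT}\le V$ and $\mathrm{OPT}\to V$ on $\mathcal D_n(w)$. Every IC mechanism within the budget has

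$$R\le1+\frac{(V-1)(bV+1/n)}{1-hV}.$$

Letting $n\to\infty$,

$$A_M(b)\le\frac1V+b\,\frac{1-1/V}{1/V-h}=h+2\sqrt{\rho b}-b=\Phi(b).$$

The case $b=0<\rho$ follows because $A_M$ is nondecreasing and $\Phi$ is continuous. ∎

## G Proof of Theorem 2

**Lower bound.** Run PTS($\beta$), and let $z=1-(1-\beta)/M$. The principal can name the arm last pulled by a uniformly random agent. By Lemmas 2 and 3, this gives $S=R\ge(1-\varepsilon_M)v_z$. Applying Lemma 4 conditionally on $T$, with $n=MT$,

$$S^*\le\big(1+(1-\beta)\,\mathbb ET\big)v_z=(1+1/h)\,v_z.$$

**Upper bound.** Take $\mathcal D_n(w)$ with $V<1/h$, so that $w<1$. Without payments, Lemma 5 gives $\bar e\le1/(n(1-hV))$. The probability that a diamond is found in the first $T$ rounds is at most $p\sum_{t,m}\gamma^te_{m,t}$. If none is found, no arm has posterior mean above $1$. Hence

$$S\le1+\frac{wM\bar e}{1-\gamma},$$

which tends to $1$ uniformly over mechanisms. A principal who dictates the pulls can try $M$ fresh arms per round, and name a diamond if she finds one and the safe arm otherwise. This gives

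$$\liminf_{n\to\infty}S^*\ge1+\frac{wM}{1-\gamma}\ge1+V.$$

Letting $V\uparrow1/h$ completes the proof. ∎

## H Proof of Theorem 3

### H.1 Part (a)

Take $\mathcal D_n(w)$ with $w<1-\beta$, and $n$ large enough that $w/p\ge1$. We show that an IC mechanism without payments never pulls a risky arm.

Call a round *clean* if no diamond has been found before it. Suppose that a fresh arm is pulled in a clean round with positive probability. Let $u$ be the smallest number of fresh arms remaining at the start of a round for which this happens with positive probability. Choose $m$ and $t$ such that the following event $E$ has positive probability: round $t$ is clean, $u$ fresh arms remain, and agent $m$ is about to pull one. He knows whether $E$ holds, because the history is public.

On $E$, let him pull the safe arm instead. Afterwards, let him pull a known diamond if there is one and the safe arm otherwise. Given $E$, he gains $1-w$ in expectation in round $t$. The other agents' pulls in that round are unchanged, and there are three cases for the later rounds.

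- If another agent finds a diamond in round $t$, the deviator earns the largest possible reward from then on.
- If neither the others' arms nor his original arm is a diamond, then by the minimality of $u$ no fresh arm would ever have been pulled again. He would have earned at most $1$ per round, so he loses nothing.
- Otherwise his original arm is a diamond. This has conditional probability at most $p$, and he loses at most $w/p$ per round.

His net gain is at least $1-w-\beta w/(1-\beta)>0$, which contradicts IC.

So $R=1$, whereas $\liminf\mathrm{OPT}\ge V\ge wM\gamma/(1-\gamma)$. Letting $w\uparrow1-\beta$ gives the bound $h/(\gamma M)$. ∎

### H.2 Part (b)

Let $\alpha=\ln(1/\beta)$ and $\xi=\sqrt{2\alpha\ln M}$. Since $\beta\ge1/2$, we have $1-\beta\le\alpha\le\min\{1,2(1-\beta)\}$. In particular $\xi\ge\sqrt{2(\ln M)/H}$ and $M\ge e^{\xi^2/2}$. We may assume $\xi\ge30$, since otherwise the claimed bound exceeds $1$.

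**Lemma 6.** *Let $a_t\in\{0,\dots,M\}$, $N_t=1+\sum_{u<t}a_u$ and $\Gamma=\sum_t\beta^ta_t/N_t$. Then $\sum_t\beta^ta_t\le31Me^{-\xi}\,\Gamma$.*

*Proof.* The zero sequence is trivial. Deleting initial zeros scales both sides equally, so assume $a_0\ge1$, and hence $\Gamma\ge1$. For $\chi\ge1$ and $x\ge0$ we have $\ln(1+x)\le\ln\chi+x/\chi$. Use this with $x=a_u/N_u$ and $\chi=\max\{1,\alpha\Gamma\beta^{-u}\}$, and sum over $u<t$:

$$\ln N_t\le\sum_{u<t}\big(\ln(\alpha\Gamma)+\alpha u\big)^++\frac1\alpha\le\frac{\big[(\ln(\alpha\Gamma)+\alpha t)^+\big]^2}{2\alpha}+\frac1\alpha.$$

If $N_{t+1}\ge Me^{-\xi}$, it follows that

$$\big[(\ln(\alpha\Gamma)+\alpha(t+1))^+\big]^2\ge\xi^2-2\xi-2\ge(\xi-2)^2,$$

and so $\beta^{t+1}\le\alpha\Gamma e^{2-\xi}$. Such rounds contribute at most

$$\frac{M\alpha\Gamma e^{2-\xi}}{\beta(1-\beta)}\le4e^2Me^{-\xi}\Gamma$$

to $\sum_t\beta^ta_t$. The other rounds contribute at most $Me^{-\xi}\le Me^{-\xi}\Gamma$. Finally, $1+4e^2<31$. ∎

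**The instance.** Set

$$Q=\lceil e^{\xi/3}\rceil,\quad n=\Big\lfloor\frac M{4Q}\Big\rfloor,\quad p=\frac1{2n},\quad w=\frac{e^\xi}{250M},\quad\zeta=\frac{1-\beta}M.$$

Then $n\ge M/(8Q)$, so $nw\ge e^{2\xi/3}/4000>1$. There is a safe arm paying $1$, and there are $n$ independent risky arms of two types.

- With probability $p$, the arm is a *diamond*. Each pull pays a jackpot of $w/(p\zeta)>1$ with probability $\zeta$, and $0$ otherwise. Its mean is $w/p$.
- Otherwise it is a *dud*, with a parameter $\theta$ uniform on $[0,1]$. Each pull pays $1/2$ with probability $\theta$, and $0$ otherwise.

The first $i$ rewards of a dud are all zero with probability $1/(i+1)$.

**Unpaid agents never explore.** Fix a mechanism and a risky arm, and condition on all randomness except that arm's distribution and rewards. Let $a_t$ be the number of its pulls in round $t$ if all its earlier rewards are zero. This is now a deterministic sequence. Define $N_t$ and $\Gamma$ as in Lemma 6.

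If the arm is a dud, its expected $\beta$-discounted number of pulls is at least $\Gamma$. If it is a diamond, its first jackpot falls in round $t$ with probability at most $\zeta a_t$. The same expectation is then at most

$$\Big(1+\frac{\zeta M}{1-\beta}\Big)\sum_t\beta^ta_t\le62Me^{-\xi}\Gamma.$$

The arm is a dud with probability at least $1/2$, and a dud has mean at most $1/2$. Compared with pulling the safe arm, this arm therefore changes the agents' total discounted reward by at most

$$62\,wMe^{-\xi}\Gamma-\frac\Gamma4=-\frac{\Gamma}{500}.$$

Each agent can secure the safe reward on his own. So in an IC mechanism without payments, $\Gamma=0$ almost surely for every risky arm, and $R=1$.

**The principal would explore.** Let $L$ be the least integer with $Q^L\ge2n$. In each round $t<L$, give $Q^{t+1}-Q^t$ pulls to every risky arm that has never paid $1/2$, and assign any spare agents to the safe arm. Abandon the plan if it needs more than $M$ pulls in a round.

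There is exactly one diamond with probability $np(1-p)^{n-1}\ge np/2$. Condition on this event. Let $Z_t$ be the number of duds whose first $Q^t-1$ rewards are zero. Each of them is counted in $Z_{t+1}$ with conditional probability $1/Q$, so $Q^tZ_t$ is a nonnegative martingale starting at $n-1$. By the maximal inequality, it stays below $2n$ forever with probability at least $1/2$.

In that case, round $t<L$ needs at most $Q^{t+1}(Z_t+1)\le4nQ\le M$ pulls, and $Z_L=0$. The only remaining risky arm is the diamond, which all agents pull from round $L$ on. Hence

$$\mathrm{OPT}\ge\gamma^L\cdot\frac{np}4\cdot\frac wp=\frac{\gamma^L\,nw}4.$$

Since $Q^L\le M$, we have $L\le3(\ln M)/\xi=3\xi/(2\alpha)$. Since $h\le1/4$, we have $\gamma^4\ge1-4(1-\gamma)\ge\beta$. Thus $\gamma^L\ge e^{-3\xi/8}$, and

$$\mathrm{OPT}\ge\frac{e^{7\xi/24}}{16000}\ge\frac{1}{16000}\exp\Big(0.4\sqrt{(\ln M)/H}\Big).$$

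As $A_M(0)\le1/\mathrm{OPT}$, the proof is complete. ∎
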